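# THE TAIL REGION IN ESTIMATION OF THE SPECTRAL MEASURE: JOINT EXCEEDANCES AND MINIMAX EXPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which part of an i.i.d. $d$-dimensional sample with unknown continuous marginals should be used to estimate the spectral measure in the Wasserstein distance. Assume the standard second order bound on the tail dependence function, with exponent $\rho$ and a sufficiently large constant. We prove that the minimax rate is $n^{-\rho/(m\rho+d)}$, exactly if $d=2$ and up to a factor $\log n$ otherwise. Here $m=d$ for $d\le 3$ and $m=d-1$ for $d\ge4$. The upper bound is attained by a rank estimator that discards every non-extreme coordinate. The usual estimator, based on the observations outside an $l^\infty$ ball, loses a power of $n$ in the worst case. This happens for every choice of the threshold if $d\ge4$, and for every nonrandom choice if $d=2$ and $\rho>1$. A sequential test selects our threshold without knowledge of $\rho$, at a logarithmic cost.

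*Key words and phrases:* extremes, spectral measure, tail region, ranks, minimax rate, CoVaR.

## 1. Introduction

A large loss in a portfolio rarely involves all the positions at once. More often a few coordinates are extreme and the others are ordinary. The relative sizes of the coordinates in such events are described by the spectral measure. Its usual estimator standardizes the data by ranks, keeps the observations of large norm, and forms the empirical distribution of their angles; see Einmahl et al. (2001), Einmahl and Segers (2009) and Clémençon et al. (2023). An angle, however, depends also on the ordinary coordinates, about which the tail approximation says little.

Deciding which data belong to the tail is usually understood as choosing the number $k$ of upper ranks. Stărică (1999) does this by checking a scaling property, and Wan and Davis (2019) by testing independence of radius and angle. Nguyen and Samorodnitsky (2013), whose work is our starting point, use sequential tests on the marginals and prove consistency. To judge any such rule one needs to know the best attainable accuracy. For the bivariate tail dependence function, Drees and Huang (1998) showed that it is $n^{-\rho/(2\rho+1)}$ under a second order bound with exponent $\rho$, and that the empirical estimator attains it. We are not aware of a corresponding result for the spectral measure under their condition.

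We find the minimax exponent in the Wasserstein distance, in every fixed dimension, for i.i.d. data with unknown continuous marginals. We do so both under that condition and under its total variation version (Theorem 1). The upper and lower bounds differ by at most a factor $\log n$. Three further results accompany this one.

* Choosing $k$ is not enough. For $d\ge4$ the usual estimator with the $l^\infty$ norm misses the minimax rate by a power of $n$, even if $k$ is picked with knowledge of both the sample and the true measure. A weaker statement holds for $d=2$ (Theorem 5).
* An estimator built from joint exceedances attains the minimax exponent. With a sequential choice of $k$ it does so for all $\rho$ and under both conditions at once, and it is consistent without any second order assumption (Theorem 4).
* For $d=3$, not knowing the marginals costs a power of $n$ in the minimax risk (Corollary 3).

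Some of the ideas have a history. Censoring non-extreme coordinates is known to reduce the bias of parametric likelihood estimators (Ledford and Tawn, 1996; Huser et al., 2016), and Goix et al. (2017) treat small coordinates as zero in order to find the faces that carry mass. Passing from one exceedance region to another by reweighting is also familiar; see Dombry and Ribatet (2015). Wasserstein distances between spectral measures are used by Gasser et al. (2026).

Section 2 fixes the setting. Section 3 introduces the estimator and states the minimax theorem, and Section 4 treats the choice of $k$. The comparison with the usual estimator is in Section 5, and a consequence for CoVaR is in Section 6. The longer proofs are in the appendices.

## 2. Regular variation and second order bounds

Let $Z=(Z^{(1)},\dots,Z^{(d)})$, $d\ge2$, have continuous marginal distribution functions $F_j$, and put $U^{(j)}=1-F_j(Z^{(j)})$. Operations on vectors are coordinatewise, $\|\cdot\|$ is the $l^\infty$ norm, and $\mathbb S_+=\{y\in[0,\infty)^d:\|y\|=1\}$. We assume throughout that

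$$s^{-1}P(s/U\in\cdot)\to\nu_*,\qquad s\downarrow0,\tag{2.1}$$

vaguely on $[0,\infty]^d\setminus\{0\}$. In polar coordinates $\nu_*=r^{-2}dr\,\Phi(d\theta)$, where

$$\int_{\mathbb S_+}\theta_j\,\Phi(d\theta)=1,\qquad j=1,\dots,d;\tag{2.2}$$

see Resnick (2007). The mass of $\Phi$ lies in $[1,d]$, and the spectral measure is $S_*=\Phi/\Phi(\mathbb S_+)$.

Our loss is the Wasserstein distance $W(S,S')=\sup|\int f\,d(S-S')|$, the supremum being over 1-Lipschitz $f$. For a signed measure $\Psi$, let $\|\Psi\|_{BL}$ be the supremum of $|\int f\,d\Psi|$ over 1-Lipschitz $f$ with $|f|\le1$. Let $\mathcal H$ be the class of homogeneous extensions $h(y)=\|y\|f(y/\|y\|)$ of these functions. Each $h\in\mathcal H$ is 3-Lipschitz on $[0,\infty)^d$.

For a nonempty $I\subset\{1,\dots,d\}$ and $0<s\le1$, define measures on $(0,1]^I$ by

$$\Lambda_{I,s}(A)=s^{-1}P(U_I\in sA),\qquad \Lambda_I(A)=\nu_*(1/y_I\in A).$$

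Their one-dimensional marginals are dominated by the Lebesgue measure. Denote their distribution functions by $R_{I,s}$ and $R_I$. These are Lipschitz, so (2.1) gives

$$\beta(s):=\sup_{t\le s}\max_I\sup_{x\in[0,1]^I}|R_{I,t}(x)-R_I(x)|\to0,\qquad s\downarrow0 .$$

For $\rho,B>0$ we consider two classes of laws with arbitrary continuous marginals:

$$\mathcal U(\rho,B):\quad \beta(s)\le Bs^\rho\ \text{ for all } s\le1,$$

$$\mathcal V(\rho,B):\quad \max_I|\Lambda_{I,s}-\Lambda_I|\big((0,1]^I\big)\le Bs^\rho\ \text{ for all } s\le1 .$$

By inclusion and exclusion, the first condition says, up to the value of $B$, that the stable tail dependence function is approached uniformly at rate $s^\rho$. This is the standard assumption; see Drees and Huang (1998) and Einmahl et al. (2012). The second is its total variation version, and $\mathcal V(\rho,B)\subset\mathcal U(\rho,B)$.

From now on, $(\mathcal P,\kappa)$ stands for either $(\mathcal U(\rho,B),d)$ or $(\mathcal V(\rho,B),1)$, and

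$$m=\begin{cases}d,&d=2,3,\\ d-1,&d\ge4.\end{cases}$$

## 3. Estimation of the spectral measure

We first express $\Phi$ through the measures $\Lambda_I$. Let $y^J$ be the vector $y$ with the coordinates outside $J$ set to zero. For $h\in\mathcal H$ put

$$h_I(y)=\sum_{J\subset I}(-1)^{|I\setminus J|}h(y^J),\qquad g_I(y)=\frac{h_I(y)}{\min_{j\in I}y_j},$$

the latter where the denominator is positive. Both depend on $y_I$ only, and $h=\sum_{I\ne\emptyset}h_I$. Pairing $J$ with $J\cup\{j\}$ shows that $|h_I(y)|\le Cy_j$ for each $j\in I$. Hence $g_I$ is bounded and homogeneous of order zero. The integral of $r^{-2}$ over $\{r:r\min_{j\in I}\theta_j\ge1\}$ equals $\min_{j\in I}\theta_j$, and therefore

$$\int h\,d\Phi=\sum_{I\ne\emptyset}\int_{(0,1]^I}g_I(1/u)\,\Lambda_I(du).\tag{3.1}$$

Let $\Phi_s(h)$ be the right side with $\Lambda_{I,s}$ in place of $\Lambda_I$. For such linear functionals, too, $\|\cdot\|_{BL}$ denotes the supremum over $\mathcal H$.

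Given i.i.d. copies $Z_1,\dots,Z_n$, $n\ge2$, let $r_i^{(j)}=\#\{l:Z_l^{(j)}\ge Z_i^{(j)}\}$. Our estimator is

$$\hat\Phi_k(h)=\frac1k\sum_{I\neq\emptyset}\sum_{i=1}^n g_I(1/r_i)\,\mathbf 1\big(r_i^{(j)}\le k\text{ for all }j\in I\big).\tag{3.2}$$

The sum over $I$ telescopes. List the coordinates of observation $i$ that have rank at most $k$ as $j_1,j_2,\dots$, in order of increasing rank. Let $J_l=\{j_1,\dots,j_l\}$ and $y=1/r_i$. The observation then contributes

$$\frac1k\sum_l r_i^{(j_l)}\big[h(y^{J_l})-h(y^{J_{l-1}})\big].$$

Thus no rank larger than $k$ is ever used. The estimator is a signed measure on $\mathbb S_+$ with at most $dk$ atoms, it satisfies (2.2), and $\|\hat\Phi_k\|_{BL}\le3d$.

Among the nonnegative measures satisfying (2.2), which form a compact set, take one nearest to $\hat\Phi_k$ in $\|\cdot\|_{BL}$. Let $\hat S_k$ be its normalization to a probability measure. Each of the two steps at most doubles the error, so

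$$W(\hat S_k,S_*)\le4\|\hat\Phi_k-\Phi\|_{BL}.\tag{3.3}$$

**Theorem 1.** *Let $d\ge2$ and $\rho>0$. There is $B_0=B_0(d,\rho)$ such that for $B\ge B_0$ and all large $n$,*

$$c\,n^{-\rho/(m\rho+\kappa)}\le\inf_{\hat S}\sup_{P\in\mathcal P}E\,W(\hat S,S_*)\le C\,n^{-\rho/(m\rho+\kappa)}\log n .$$

*The infimum is over all estimators based on $Z_1,\dots,Z_n$, and $c,C>0$ depend on $d,\rho,B$. The upper bound holds for every $B$ and is attained by $\hat S_k$ with $k=\lceil n^{m\rho/(m\rho+\kappa)}\rceil$. The factor $\log n$ can be omitted if $d=2$, or if $d=3$ and $\mathcal P=\mathcal V(\rho,B)$.*

*Proof.* For the lower bound see Appendix B. The upper bound follows from (3.3) and the next proposition, since for this $k$ both $k^{-1/m}$ and $(k/n)^{\rho/\kappa}$ are of order $n^{-\rho/(m\rho+\kappa)}$. $\square$

**Proposition 2.** *Assume (2.1). There is $C_1\ge1$, depending only on $d$, with the following properties.*

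*(a) For $s\le1$,*

$$\|\Phi_s-\Phi\|_{BL}\le C_1\max_I|\Lambda_{I,s}-\Lambda_I|\big((0,1]^I\big),\qquad \|\Phi_s-\Phi\|_{BL}\le C_1\beta(s)^{1/d}\log\frac e{\beta(s)} .$$

*The logarithm can be omitted if $d=2$.*

*(b) For $k\le n$, $E\|\hat\Phi_k-\Phi_{k/n}\|_{BL}\le C_1k^{-1/m}\log(ek)$. The logarithm can be omitted if $d\le3$.*

*(c) With probability at least $1-C_1/n$, $\|\hat\Phi_k-\Phi_{k/n}\|_{BL}\le C_1k^{-1/m}\log n$ for all $k\le n$.*

*Proof.* See Appendix A.

The laws used for the lower bound have marginals that are exactly Pareto beyond some point. Theorem 1 therefore remains true if the marginals are required to be regularly varying.

Since $\mathbb S_+$ has dimension $d-1$, one might expect $m=2$ when $d=3$. The larger value is due to the unknown marginals.

**Corollary 3.** *Let $d=3$ and $B\ge B_0$. If the marginals are known, the minimax risk over $\mathcal P$ is $O\big(n^{-\rho/(2\rho+\kappa)}\log^2n\big)$. If they are unknown, it is at least $c\,n^{-\rho/(3\rho+\kappa)}$ for large $n$.*

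*Proof.* With known marginals, use $nU_i$ instead of $r_i$ in (3.2). Apply Proposition 2(a) and (A.5) below with $k=\lceil n^{2\rho/(2\rho+\kappa)}\rceil$. The second claim is part of Theorem 1. $\square$

## 4. The choice of $k$

Where the scaling property of $\nu_*$ has set in, $\Phi_s$ does not depend on $s$. We test this for increasing $k$ with the statistic

$$D_{k,n}=\max_{l\le k}\,l^{1/m}\|\hat\Phi_k-\hat\Phi_l\|_{BL}.$$

Each norm is the value of a finite linear program. We stop just before the first rejection:

$$N_n=\inf\{k\le n:D_{k,n}>\lambda_n\}-1,$$

with $N_n=n$ if there is none.

This combines the scaling check of Stărică (1999) with the method of Lepski (1990). That method was applied to the tail index by Drees and Kaufmann (1998), Boucheron and Thomas (2015) and Lederer et al. (2025). Bladt (2026) proposes a related multivariate rule.

**Theorem 4.** *Assume (2.1), let $\lambda_n\ge4C_1\log n$, and put $b(s)=\sup_{t\le s}\|\Phi_t-\Phi\|_{BL}$. Then, with $C$ depending only on $d$,*

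$$E\|\hat\Phi_{N_n}-\Phi\|_{BL}\le C\min_{k\le n}\big(b(k/n)+\lambda_nk^{-1/m}\big).\tag{4.1}$$

*If also $\lambda_n=o(n^{1/m})$, then $E\,W(\hat S_{N_n},S_*)\to0$. For all $\rho,B>0$ and both classes $\mathcal P$,*

$$\sup_{P\in\mathcal P}E\,W(\hat S_{N_n},S_*)=O\big(\lambda_n\,n^{-\rho/(m\rho+\kappa)}\big).$$

*Proof.* See Appendix C.

The choice $\lambda_n=(\log n)^2$ meets the requirements for large $n$ and does not need the value of $C_1$.

## 5. Comparison with the usual estimator

Let $S_{k,n}$ be the empirical distribution of the angles $(1/r_i)/\|1/r_i\|$ of the observations with $\min_jr_i^{(j)}\le k$. There are between $k$ and $dk$ such observations. Up to the convention for ranks, this is the estimator of Einmahl et al. (2001) and of Nguyen and Samorodnitsky (2013). A simple model shows where it loses accuracy.

**Example 5.1.** Let $0<\rho\le1$, and let $X,X'$ be independent standard Pareto variables with indices $1+\rho$ and $1$. Put $Z=(X,\max(X,X'))$. Then $1/x\le1-F_2(x)\le2/x$ for $x\ge1$, so

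$$P(U^{(1)}\le s,\ U^{(2)}\le s)\le s^{1+\rho}+s^2 .$$

The spectral measure is concentrated on the axes, the law belongs to $\mathcal V(\rho,2)$, and the bias term of our estimator is $O(s^\rho)$ at $s=k/n$. On the other hand, an observation with $U^{(1)}=s$ has $U^{(1)}/U^{(2)}\ge s^{\rho/(1+\rho)}/2$. Its angle is much further than $s^\rho$ from the first axis, even when its second coordinate is not extreme.

**Theorem 5.** *Let $\rho>0$ and $B\ge B_0(d,\rho)$. There is $c>0$ such that the following hold.*

*(a) If $d\ge4$, then for either class $\mathcal P$ there are laws $P_n\in\mathcal P$ under which, with probability tending to one,*

$$\min_{1\le k\le n}W(S_{k,n},S_*)\ge c\,n^{-\rho/(d\rho+\kappa)}.$$

*(b) If $d=2$, there are laws $P_n\in\mathcal V(\rho,B)$ under which, for large $n$,*

$$\min_{1\le k\le n}E\,W(S_{k,n},S_*)\ge c\,n^{-\rho/(3\rho+1)}.$$

*Proof.* See Appendix D.

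Table 1 lists the cases in which this gives a polynomial gap. For $d\ge4$, the lower bound for $S_{k,n}$ has $m$ replaced by $m+1$.

| Case | Minimax exponent | Exponent of $S_{k,n}$ is at most |
|---|---|---|
| $d=2$, class $\mathcal V$ | $\rho/(2\rho+1)$ | $\rho/(3\rho+1)$ |
| $d=2$, class $\mathcal U$, $\rho>1$ | $\rho/(2\rho+2)$ | $\rho/(3\rho+1)$ |
| $d\ge4$, class $\mathcal V$ | $\rho/((d-1)\rho+1)$ | $\rho/(d\rho+1)$ |
| $d\ge4$, class $\mathcal U$ | $\rho/((d-1)\rho+d)$ | $\rho/(d\rho+d)$ |

Table 1. Exponents of $1/n$ in the worst-case risk.

We claim no gap in the remaining cases. The comparison concerns worst-case risk, and the gap is caused by mass near the faces of $\mathbb S_+$. We have not determined the exact power of the logarithm in those cases of Theorem 1 where one appears.

## 6. A consequence for CoVaR

CoVaR is a quantile of the loss $Z^{(1)}$ given that the institutions in a set $J\not\ni1$ are in distress. Extend $R_I$ to $[0,\infty)^I$ by homogeneity. If $R_J(\mathbf 1)>0$, then as $s\downarrow0$,

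$$P\big(Z^{(1)}>VaR^{(1)}_{1-xs}\,\big|\,Z^{(j)}>VaR^{(j)}_{1-s},\ j\in J\big)\to\frac{R_{\{1\}\cup J}(x,\mathbf 1)}{R_J(\mathbf 1)}.\tag{6.1}$$

Nguyen and Samorodnitsky (2013) estimate this ratio after a rescaling that depends on $x$, and they report that the result may fail to be monotone.

We have $R_I(x)=\int h\,d\Phi$ for $h(y)=\min_{j\in I}x_jy_j$. For this $h$ only the term indexed by $I$ survives in (3.2), which gives

$$\hat R_I(x)=\frac1k\sum_{i:\ \max_{j\in I}r_i^{(j)}\le k}\Big(\max_{j\in I}r_i^{(j)}\Big)\min_{j\in I}\frac{x_j}{r_i^{(j)}} .$$

This function is nonnegative, nondecreasing, concave and homogeneous, and $|\hat R_I(x)-R_I(x)|\le\|x\|\,\|\hat\Phi_k-\Phi\|_{BL}$. The resulting estimate of (6.1) is thus monotone in $x$. With $k=N_n$ and $\lambda_n=(\log n)^2$, it is consistent uniformly on bounded sets of $x$ under (2.1) and $R_J(\mathbf 1)>0$.

## Appendix A. Proof of Proposition 2

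Constants here depend only on $d$. Since $h_I$ is Lipschitz and $|h_I(y)|\le C\min_Iy_j$, for $y,y'\in(0,\infty)^I$ we have

$$|g_I(y)|\le C,\qquad |g_I(y)-g_I(y')|\le C\,\frac{\|y-y'\|}{\min_jy_j}.\tag{A.1}$$

If $|I|=2$, applying this on the unit sphere shows that

$$g_I(y)\ \text{is a bounded $C$-Lipschitz function of }\log(y_1/y_2).\tag{A.2}$$

We also use a chaining bound that goes back to Dudley (1969). Let $\mathcal A_0,\dots,\mathcal A_L$ be successively finer finite partitions of a set $D$. Suppose that $|g|\le K$ and that $g$ oscillates by at most $K2^{-l}$ on each cell of $\mathcal A_l$. Then for a finite signed measure $\Delta$,

$$\Big|\int_Dg\,d\Delta\Big|\le K2^{-L}|\Delta|(D)+2K\sum_{l=0}^L2^{-l}\sum_{A\in\mathcal A_l}|\Delta(A)|.\tag{A.3}$$

To see this, replace $g$ on each cell by its value at one point of the cell, and telescope over $l$.

Write $q=|I|$. The word *dyadic* refers to the numbers $1,\frac12,\frac14,\dots$.

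**Step 1: the bias.** The first bound in (a) follows from (3.1) and (A.1). For the second, put $\Delta=\Lambda_{I,s}-\Lambda_I$ and $\beta=\beta(s)\le1$. We may assume $q\ge2$ and $\beta>0$, since otherwise $\Delta=0$.

We have $R_{I,s}(x)=\|x\|R_{I,s\|x\|}(x/\|x\|)$, and $R_I$ is homogeneous. Hence $|\Delta((0,x])|\le\beta\|x\|$, and

$$|\Delta(A)|\le2^q\beta t\ \text{ for every box }A\subset(0,t]^I,\qquad |\Delta|\big(\min_ju_j\le\varepsilon\big)\le2q\varepsilon.\tag{A.4}$$

Take a dyadic $\delta$ within a factor 2 of $\beta^{1/d}$. Partition $(0,1]^I$ into the boxes $D_a=\prod_j(a_j/2,a_j]$ with dyadic $a_j$, and put $\varepsilon(a)=\min a/\max a$. By (A.4), the boxes with $\varepsilon(a)<\delta$ together contribute at most $C\delta$ to $\int g_I(1/u)\,d\Delta$.

Consider a box with $\varepsilon=\varepsilon(a)\ge\delta$, and label the coordinates so that $a_1\le\dots\le a_q$. Form $\mathcal A_l$ by cutting the $j$th side into $2^la_q/a_j$ equal parts. On a cell, each $1/u_j$ varies by at most $2^{1-l}/a_q$, so $g_I(1/u)$ oscillates by at most $C2^{-l}$ by (A.1). With $2^{-L}=\delta/\varepsilon$, (A.3) and (A.4) bound the contribution of $D_a$ by a constant times

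$$\frac\delta\varepsilon|\Delta|(D_a)+\beta a_q\Big(\frac\varepsilon\delta\Big)^{q-1}\prod_{j<q}\frac{a_q}{a_j}=\frac\delta\varepsilon|\Delta|(D_a)+\beta\delta^{1-q}a_q\prod_{j<q}\frac{a_1}{a_j}.$$

Sum over the boxes with a given $\varepsilon$. The first terms add up to at most $C\delta$, by (A.4). For the second terms, $a_q$ determines $a_1$, and the sums over $a_2,\dots,a_{q-1}$ and then over $a_q$ are geometric. They give $C\beta\delta^{1-q}\le C\delta$. There are $\log_2(2/\delta)$ values of $\varepsilon$, and the second bound in (a) follows.

Now let $d=2$. Put $\Sigma_x=\{u\in(0,1]^2:u_1\le xu_2\}$ and $M(x)=\Lambda_I(\Sigma_x)\le x$. By (A.2) and Fubini's theorem, $|\int g_I(1/u)\,d\Delta|$ is at most $C\beta$, plus $C\int_0^1|\Delta(\Sigma_x)|\,dx/x$, plus the same term with the coordinates interchanged. For $x,\eta\in(0,1]$, the staircase

$$A_x=\bigcup_{l\ge0}(0,xe^{-l\eta}]\times(e^{-(l+1)\eta},e^{-l\eta}]$$

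satisfies $\Sigma_x\subset A_x\subset\Sigma_{xe^\eta}$, and $|\Delta(A_x)|\le C\beta/\eta$ by (A.4). Since $A_{xe^{-\eta}}\subset\Sigma_x\subset A_x$,

$$|\Delta(\Sigma_x)|\le C\beta/\eta+M(xe^\eta)-M(xe^{-\eta}).$$

Hence $\int_{\varepsilon/2}^\varepsilon|\Delta(\Sigma_x)|\,dx/x\le C(\beta/\eta+\eta\varepsilon)$. If $\varepsilon\ge\beta$, the choice $\eta=\sqrt{\beta/\varepsilon}$ gives $C\sqrt{\beta\varepsilon}$. If $\varepsilon<\beta$, the same bound follows from $|\Delta(\Sigma_x)|\le x$. Summing over dyadic $\varepsilon$ gives $C\sqrt\beta$, which completes (a).

**Step 2: sampling error with known marginals.** Let $s=k/n$, and let $\tilde\Phi_k$ be (3.2) with $nU_i$ in place of $r_i$. Now let $\Delta$ be the restriction to $(0,1]^I$ of the measure with mass $1/k$ at each point $U_{i,I}/s$, minus $\Lambda_{I,s}$. Then $E\Delta(A)^2\le\Lambda_{I,s}(A)/k$. For $q=1$ the function $g_I$ is constant, and the expected contribution is at most $Ck^{-1/2}$.

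Let $q\ge2$, and put $\theta=(1/u)/\|1/u\|$. For dyadic $\varepsilon$, the shell $\{\varepsilon/2<\min_j\theta_j\le\varepsilon\}$ has $\Lambda_{I,s}$-measure at most $q\varepsilon$. Partition it according to the dyadic cube of side $x=2^{-l}\varepsilon$ that contains $\theta$. One coordinate of $\theta$ equals 1 and another is at most $\varepsilon$, so there are at most $C\varepsilon x^{1-q}$ cells. On each cell $g_I$ oscillates by at most $Cx/\varepsilon$. By the Cauchy–Schwarz inequality,

$$E\sum_{A\in\mathcal A_l}|\Delta(A)|\le C\varepsilon\,x^{(1-q)/2}k^{-1/2}.$$

Take a dyadic $\delta$ within a factor 2 of $k^{-1/(q-1)}$. Apply (A.3) with $2^{-L}=\delta/\varepsilon$ to the shells with $\varepsilon\ge\delta$, and bound the others by their mass. This gives

$$E\sup_{h\in\mathcal H}\Big|\int g_I(1/u)\,d\Delta\Big|\le C\delta\log(2/\delta)+Ck^{-1/2}\sum_{\delta\le x\le\varepsilon\le1}x^{(3-q)/2},$$

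where the sum is over dyadic $x$ and $\varepsilon$. Therefore

$$E\|\tilde\Phi_k-\Phi_{k/n}\|_{BL}\le C\begin{cases}k^{-1/2},&d=2,\\ k^{-1/2}\log^2(ek),&d=3,\\ k^{-1/(d-1)}\log(ek),&d\ge4.\end{cases}\tag{A.5}$$

**Step 3: the ranks.** Let $T_r^{(j)}$ be the $r$th smallest of the numbers $nU_i^{(j)}$. Put

$$\xi_r^{(j)}=\frac{|T_r^{(j)}-r|}{\sqrt r},\qquad \zeta_r^{(j)}=\frac{|\#\{i:nU_i^{(j)}\le r\}-r|}{\sqrt r}.$$

The beta and binomial variances show that both have second moments at most 2. The event $T_r^{(j)}\le t$ says that a binomial count is at least $r$. Bernstein's inequality and a union bound thus give an event $\Omega_n$, of probability at least $1-C/n$, on which

$$\xi_r^{(j)}+\zeta_r^{(j)}\le C\log n\quad\text{for all }j\text{ and all }r\le n.\tag{A.6}$$

The indicators in $\hat\Phi_k$ and $\tilde\Phi_k$ differ for at most $\sqrt k\sum_j\zeta_k^{(j)}$ observations. Consider next a term in which both indicators equal 1. For a coordinate $j\in I$ of rank $r\le k$, write $T=T_r^{(j)}$ and $\xi=\xi_r^{(j)}$. Either $\xi/\sqrt r>1/2$, or else

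$$|1/T-1/r|\le2\xi r^{-3/2}\quad\text{and}\quad|\log(T/r)|\le2\xi r^{-1/2}.$$

We apply (A.1) with $y=1/r_i$, for which $\min_Iy_j\ge1/k$, or (A.2) if $d=2$. In either alternative, coordinate $j$ contributes at most $C(1+\xi)\alpha_r$ to the bound on the change in $g_I$, where

$$\alpha_r=r^{-1/2}\ \ (d=2),\qquad \alpha_r=\min(1,kr^{-3/2})\ \ (d\ge3).$$

Each rank occurs once in each coordinate, so

$$\|\hat\Phi_k-\tilde\Phi_k\|_{BL}\le C\sum_{j=1}^d\Big(\frac{\zeta_k^{(j)}}{\sqrt k}+\frac1k\sum_{r\le k}(1+\xi_r^{(j)})\alpha_r\Big).\tag{A.7}$$

The average $k^{-1}\sum_{r\le k}\alpha_r$ is at most $Ck^{-1/2}$ for $d=2$ and at most $Ck^{-1/3}$ for $d\ge3$. In all cases it is at most $Ck^{-1/m}$. Together with (A.5), this proves (b).

For (c) we use the following form of Talagrand's inequality (Bousquet, 2002). Let $V=\sup_f|\sum_{i\le n}(f(U_i)-Ef(U_i))|$ over a countable class with $|f|\le K$ and $n\operatorname{Var}f(U)\le v$. Then, with an absolute constant $C$,

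$$P\big(V>2EV+C\sqrt{vx}+CKx\big)\le e^{-x}.$$

The class $\mathcal H$ is separable, so this applies to $V=k\|\tilde\Phi_k-\Phi_{k/n}\|_{BL}$, with $K=C$, $v=Ck$ and $x=2\log n$. A union bound over $k$, combined with (A.5)–(A.7), proves (c). $\square$

## Appendix B. Proof of the lower bound in Theorem 1

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Let laws be indexed by $\sigma\in\{-1,1\}^M$, $M\ge1$. Suppose that $H^2\le1/(4n)$ whenever the indices differ in one place, and that the spectral measures are at distance at least $\alpha l/M$ whenever the indices differ in $l$ places. Then every estimator has maximal risk at least $\alpha/8$.

**Step 1: a family of laws.** Let $Q=(1,2)^{d-1}$ and $Q_0=[1.2,1.8]^{d-1}$, with points $w=(w_2,\dots,w_d)$. Fix a function $p$ with values in $[0,1]$, equal to 1 on $[1.1,1.9]^{d-1}$, such that $\sqrt p$ is smooth with compact support in $Q$. Fix a smooth $\chi:[0,\infty)\to[0,1]$, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$.

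For a smooth $\varphi$ supported in $Q_0$, put

$$\varphi_*=\partial_2\cdots\partial_d\varphi,\qquad \mathcal L\varphi=(2-d)\varphi_*-w\cdot\nabla\varphi_*,\qquad A(\varphi)=\|\mathcal L\varphi\|_\infty+\|\chi'\|_\infty\|\varphi_*\|_\infty .$$

Integration by parts gives $\int\mathcal L\varphi\,dw=0$. Assume $A(\varphi)\le1/2$. Given $\varepsilon\in(0,1]$ and $s_0<1/(8d)$, define the nonnegative density

$$f_\varphi(v,w)=\frac\varepsilon4\Big[p(w)+\chi(v/s_0)\mathcal L\varphi(w)+\frac v{s_0}\chi'(v/s_0)\varphi_*(w)\Big],\qquad v>0,\ w\in Q.\tag{B.1}$$

Its image under the map

$$u=v\,(\varepsilon,\varepsilon w_2,\dots,\varepsilon w_{d-1},w_d)$$

will be called the *ray component*. For $d=2$ the map is $u=v(\varepsilon,w_2)$.

In the coordinates $x=(v,vw)$ we have $dx=v^{d-1}dv\,dw$. Applying $\partial_1\cdots\partial_d$ shows that the last two terms of (B.1) form the signed measure with distribution function

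$$\frac\varepsilon4\,\chi(x_1/s_0)\,x_1\,\varphi(x_2/x_1,\dots,x_d/x_1).\tag{B.2}$$

All its marginals of dimension less than $d$ therefore vanish. The same holds with $\chi$ replaced by 1. The one-dimensional marginals of the ray component thus come from $p$ alone, and they are multiples of the Lebesgue measure with factors at most $1/4$.

For each $j$, add a multiple of the Lebesgue measure on the *axis* $\{u_l=\infty,\ l\ne j\}$, so that the $j$th marginal becomes the Lebesgue measure on $(0,\infty)$. Call the result $\mu_\varphi$.

Restrict $\mu_\varphi$ to $\{\min_ju_j\le1/d\}$, where its mass is at most 1, and put the missing mass at $(\infty,\dots,\infty)$. Draw a point from this law, and replace each coordinate larger than $1/d$ by an independent uniform variable on $(1/d,1]$. The resulting vector $U$ has uniform marginals, and

$$P(U_I\in A)=\mu_\varphi(u_I\in A)\quad\text{for }A\subset(0,1/d]^I .$$

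Let $P_\varphi$ be the law of $Z=1/U$. We record three properties.

*Spectral measure.* Condition (2.1) holds, and $\nu_*$ is the image under $u\mapsto1/u$ of the homogeneous measure obtained by replacing $\chi$ by 1. Hence $\Phi$ consists of atoms at the unit vectors, which do not depend on $\varphi$, and the image of $\frac14(p+\mathcal L\varphi)\,dw$ under

$$\vartheta(w)=(1,1/w_2,\dots,1/w_{d-1},\varepsilon/w_d).$$

Its total mass does not depend on $\varphi$.

*Separation.* Call a smooth function of $w$ *admissible* if its derivatives in $w_j$, $j<d$, are $O(1)$ and its derivative in $w_d$ is $O(\varepsilon)$. Such a function is $O(1)$-Lipschitz as a function of $\vartheta(w)$, and it extends to $\mathbb S_+$ with the same constant. So if $\psi=\mathcal L(\varphi-\varphi')$, $\omega>0$ and $\omega\psi$ is admissible, the two spectral measures satisfy

$$W(S_\varphi,S_{\varphi'})\ge c\,\omega\int\psi^2dw.\tag{B.3}$$

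*Second order bounds.* For $s\le1/d$ we have $\Lambda_{I,s}=\Lambda_I$, unless $I=\{1,\dots,d\}$ and $s>s_0/2$. In that case, note that $u_d\le s$ forces $v\le s$. By (B.1) and (B.2), the difference then has total variation at most $\varepsilon A(\varphi)$, and its distribution function is bounded by $\varepsilon\|\varphi\|_\infty$. For $s>1/d$ the total variation is at most $2\le2d^\rho s^\rho$. Thus, for $B$ larger than a constant,

$$\varepsilon A(\varphi)=O(s_0^\rho)\ \Rightarrow\ P_\varphi\in\mathcal V(\rho,B),\qquad \varepsilon\|\varphi\|_\infty=O(s_0^\rho)\ \Rightarrow\ P_\varphi\in\mathcal U(\rho,B).\tag{B.4}$$

**Step 2: the hypotheses.** For a small fixed $\eta>0$, define $\delta$ and $s_0$ by

$$s_0=\delta^{\kappa/\rho},\qquad ns_0\delta^m=\eta .$$

Then $\delta=(\eta/n)^{\rho/(m\rho+\kappa)}$. In each case below we exhibit laws in $\mathcal P$ with $\alpha\ge c\delta$ and with $H^2\le Cs_0\delta^m$ between neighbours. The constants do not depend on $\eta$, so Assouad's lemma completes the proof. In each case $\gamma$ is a fixed nonzero smooth function, small enough that $A(\varphi)\le1/2$.

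The measures $\mu$ that we compare differ only within $\{\min_ju_j\le1/d\}$ and have equal mass there. The passage from $\mu$ to $U$ is then a fixed Markov kernel, so it suffices to bound $H^2$ between the measures $\mu$.

*Case 1: $d=2$, class $\mathcal V$.* Take $\varepsilon=1$ and $\varphi_\pm=\pm\delta\gamma$, with $\gamma$ supported in $Q_0$. Then (B.4) applies, and (B.3) with $\omega=1/\delta$ gives separation $c\delta$. The densities differ only on $(0,s_0]\times Q_0$. There they are at least $1/8$ and differ by $O(\delta)$. Hence $H^2\le Cs_0\delta^2$.

*Case 2: $d\ge4$, both classes.* Take $\varepsilon=\delta$ and write $w=(w',w_d)$. Choose $M\ge c\delta^{2-d}$ cubes $z+[0,\delta]^{d-2}$ with disjoint interiors in $[1.2,1.8]^{d-2}$. With $\gamma$ compactly supported in $(0,1)^{d-2}\times(1.2,1.8)$, put

$$\varphi_\sigma(w)=\delta^{d-1}\sum_z\sigma_z\,\gamma\Big(\frac{w'-z}\delta,\,w_d\Big).\tag{B.5}$$

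Then $(\varphi_\sigma)_*=O(\delta)$, and above the cube with corner $z$,

$$\mathcal L\varphi_\sigma(w)=-\sigma_z\,(z\cdot\nabla'\gamma_*)\Big(\frac{w'-z}\delta,\,w_d\Big)+O(\delta),$$

where $\nabla'$ is the gradient in the first $d-2$ arguments. So $\varepsilon A(\varphi_\sigma)=O(\delta)$ and $\varepsilon\|\varphi_\sigma\|_\infty=O(\delta^d)$, and (B.4) gives $P_{\varphi_\sigma}\in\mathcal P$.

A directional derivative of a nonzero compactly supported smooth function cannot vanish identically. By compactness, $\|z\cdot\nabla'\gamma_*\|_2$ is therefore bounded below for $z\in[1,2]^{d-2}$. The functions $\delta\mathcal L\varphi_\sigma$ are admissible, so (B.3) gives separation at least $c\delta^{d-1}l$ for indices differing in $l$ places. Thus $\alpha\ge c\delta^{d-1}M\ge c\delta$.

Changing one sign alters $f_\varphi$ by at most $\varepsilon$ on a set of volume at most $s_0\delta^{d-2}$. Since $H^2$ is at most the $L^1$ distance, $H^2\le Cs_0\delta^{d-1}$.

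*Case 3: $d=2$ with class $\mathcal U$, and $d=3$ with both classes.* Here we hide the phase of an oscillation in an unknown marginal. Take $\varepsilon=\delta^{d-2}$ and

$$\varphi_\pm(w)=\pm\delta^2\gamma(w)\sin(\delta^{-1}\log w_2),$$

with $\gamma$ supported in $Q_0$. Then $(\varphi_\pm)_*=O(\delta)$ and

$$\mathcal L\varphi_\pm=\pm\tilde\gamma(w)\sin(\delta^{-1}\log w_2)+O(\delta),\tag{B.6}$$

where $\tilde\gamma=\gamma/w_2$ if $d=2$ and $\tilde\gamma=\partial_3\gamma/w_2$ if $d=3$. We have $\varepsilon\|\varphi_\pm\|_\infty=O(\delta^d)$, and $\varepsilon A(\varphi_\pm)=O(\delta)$ if $d=3$, so (B.4) applies. The function $\delta\mathcal L\varphi_+$ is admissible, and $\int(\mathcal L\varphi_+)^2\to\frac12\int\tilde\gamma^2>0$. By (B.3) the separation is at least $c\delta$.

Let $\tau$ change only the second coordinate, by

$$u_2\mapsto u_2\exp\big\{\pi\delta\,\chi\big(u_2/(8\varepsilon s_0)\big)\big\}.$$

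For small $\delta$ this map is increasing, has derivative $1+O(\delta)$, and is the identity beyond $8\varepsilon s_0<1/d$. Our first hypothesis is $P_{\varphi_-}$. The second is the law of $1/\tau(U)$, where $1/U$ has law $P_{\varphi_+}$. It has continuous marginals and the same copula as $P_{\varphi_+}$. It therefore lies in $\mathcal P$ and has spectral measure $S_{\varphi_+}$.

On the ray component $u_2=\varepsilon vw_2$, so $\tau$ moves only $w_2$, by $O(\delta)$, with Jacobian $J=1+O(\delta)$. We must compare $f_{\varphi_+}$ with $(f_{\varphi_-}\circ\tau)J$. They coincide for $v\ge8s_0$, and for small $\delta$ both vanish when $w\notin Q$.

For $v\le s_0$, the map adds exactly $\pi\delta$ to $\log w_2$, which reverses the sign of the sine in (B.6). For $v>s_0$ there is no perturbation. Hence for $w\in[1.15,1.85]^{d-1}$ the two densities differ by $O(\varepsilon\delta)$, and both are at least $c\varepsilon$. For other $w$ they equal $\frac\varepsilon4p$ and $\frac\varepsilon4(p\circ\tau)J$, and $\sqrt p$ is Lipschitz. In both regions the square roots differ by $O(\sqrt\varepsilon\,\delta)$.

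On the second axis, $\tau$ changes a constant density by a factor $1+O(\delta)$ on an interval of length $8\varepsilon s_0$. The other axes are unaffected. Altogether $H^2\le C\varepsilon s_0\delta^2=Cs_0\delta^m$. $\square$

## Appendix C. Proof of Theorem 4

Let $k^*$ be the largest $k\le n$ with $b(k/n)\le\lambda_nk^{-1/m}/4$. If there is none, then $b(1/n)>\log2$, and (4.1) holds because the error never exceeds $4d$.

Otherwise, on the event of Proposition 2(c),

$$\|\hat\Phi_l-\Phi\|_{BL}\le\tfrac12\lambda_nl^{-1/m}\quad\text{for all }l\le k^* .$$

So $D_{k,n}\le\lambda_n$ for $k\le k^*$, and $N_n\ge k^*$. Since $D_{N_n,n}\le\lambda_n$, comparison with $\hat\Phi_{k^*}$ gives

$$\|\hat\Phi_{N_n}-\Phi\|_{BL}\le\tfrac32\lambda_n(k^*)^{-1/m}.$$

For $k\le k^*$ we have $\lambda_n(k^*)^{-1/m}\le\lambda_nk^{-1/m}$. For $k>k^*$ we have $b(k/n)>\lambda_n(k^*+1)^{-1/m}/4$. The error on this event is therefore at most a constant times the minimum in (4.1). The complementary event adds at most $4dC_1/n$ to the expectation, and (4.1) follows.

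By Proposition 2(a), $b(s)\to0$ as $s\downarrow0$. Taking $k=\lceil sn\rceil$, and letting $n\to\infty$ and then $s\downarrow0$, proves consistency. On $\mathcal P$ we have $b(s)\le Cs^{\rho/\kappa}\log(e/s)$, and the $k$ of Theorem 1 gives the stated rate. $\square$

## Appendix D. Proof of Theorem 5

We use the construction of Appendix B with $\varepsilon=\delta$ and $s_0=\delta^{\kappa/\rho}$.

* If $d\ge4$, let $\varphi$ be (B.5) with all signs positive, and put $k_0=\delta^{1-d}$.
* If $d=2$, let $\kappa=1$, let $\varphi$ be a fixed nonzero smooth function supported in $Q_0$ with $A(\varphi)\le1/2$, and put $k_0=\delta^{-2}$.

In both cases $\int(\mathcal L\varphi)^2\ge c$. For a small fixed $\eta>0$, define $\delta$ by $n\delta s_0=\eta k_0$. Then $\delta$ is a constant multiple of the rate in the theorem.

Before filling in the axes, add an *interior component*, namely the ray component with $\varepsilon=1$ and $\varphi=0$. It is homogeneous, so (B.4) still holds, and the resulting law $P_n$ lies in the required class. We bound $W=W(S_{k,n},S_*)$ from below in several ranges of $k$.

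**Large $k$: $k>\delta n/(4d)$.** The measure $S_*$ has mass at least $1/(2d)$ at the first unit vector. Every coordinate of the $i$th angle is at least $\min_jr_i^{(j)}/n$. At most a fraction $1/(4d)$ of the selected observations have $\min_jr_i^{(j)}\le k/(4d^2)$. In any coupling, mass at least $1/(4d)$ must therefore move a distance at least $k/(4d^2n)$. Hence $W\ge ck/n\ge c\delta$.

**Small $k$: $k\le\delta^{1-d}$.** Because of the interior component, $S_*$ dominates a fixed multiple of the Lebesgue measure on a fixed $(d-1)$-dimensional cube. The measure $S_{k,n}$ has at most $dk$ atoms. For small $c$, balls of radius $ck^{-1/(d-1)}$ around them cover at most half of the cube. Hence $W\ge ck^{-1/(d-1)}\ge c\delta$.

**Intermediate $k$: $k_0<k\le\delta n/(4d)$.** Put

$$G(u)=\mathcal L\varphi(u_2/u_1,\dots,u_{d-1}/u_1,\ \delta u_d/u_1).$$

Then $|G|\le1$, and $G(u)\ne0$ only if $u_1$ is the smallest coordinate. On $\mathbb S_+$ let

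$$f(\theta)=G(1/\theta)=\mathcal L\varphi(1/\theta_2,\dots,1/\theta_{d-1},\delta/\theta_d),$$

with $f=0$ if a coordinate vanishes. The function $\delta f$ is $C$-Lipschitz. Moreover $\int f\,dS_*\ge c\int(\mathcal L\varphi)^2\ge c_0$, where $c_0>0$ does not depend on $\eta$. On the other hand,

$$\Big|\int f\,dS_{k,n}\Big|\le\frac1k\Big|\sum_{i:\,r_i^{(1)}\le k}G(r_i)\Big|.\tag{D.1}$$

We first replace $r_i$ by $U_i$. At most $d\eta k$ observations have some rank at most $\eta k$. For the others, on $\Omega_n$, (A.6) gives

$$\|\log(nU_i/r_i)\|\le C\log n/\sqrt{\eta k_0}.$$

This is $o(\delta)$ if $d\ge4$ and $o(1)$ if $d=2$. As a function of $\log u$, $G$ is Lipschitz with constant $C/\delta$ in the first case and $C$ in the second. It is also homogeneous of order zero. The replacement therefore changes the right side of (D.1) by at most $2d\eta+o(1)$.

Now condition on all the first coordinates $U_i^{(1)}$. The variables $G(U_i)$ remain independent. With probability tending to one, those in the sum have $U_i^{(1)}\le2k/n\le\delta/(2d)$. At such values of $U^{(1)}$, no coordinate of the ray component exceeds $1/d$, and $G$ vanishes on the interior and axis components. Consequently

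$$E\big[G(U)\mid U^{(1)}=u_1\big]=\tfrac14\int p\,\mathcal L\varphi\,dw=0,\qquad \delta s_0<u_1\le\delta/(2d).$$

With probability tending to one, at most $2n\delta s_0=2\eta k_0$ observations have $U_i^{(1)}\le\delta s_0$. By Hoeffding's inequality and a union bound, again with probability tending to one, the conditionally centered sums are at most $C\sqrt{k\log n}$ in absolute value for all $k$.

Thus (D.1) is at most $(2d+2)\eta+o(1)$, simultaneously for all $k$ in this range. For small $\eta$ this is less than $c_0/2$, and $W\ge c\delta$. If $d\ge4$, the three ranges cover all $k$, which proves (a).

**The remaining range for $d=2$: $1/\delta<k\le\delta^{-2}$.** On $\Omega_n$ and for large $n$, every selected observation has $\min_jU_i^{(j)}\le2k/n\le\delta/4$. It is then of one of three types:

1. it comes from the interior component, and $U^{(2)}/U^{(1)}$ lies in a fixed compact subset of $(1,2)$;
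2. it comes from the ray component or the first axis, and $U^{(2)}/U^{(1)}\ge1/\delta$;
3. it comes from the second axis, and $U^{(2)}/U^{(1)}\le\delta$.

Put $p_0=\frac14\int p$. Take a fixed Lipschitz function $f$ on $\mathbb S_+$ that equals $1-p_0$ when $\theta_1/\theta_2\in[1/2,3]$, equals $-p_0$ when $\theta_1/\theta_2\ge4$, and vanishes when $\theta_1/\theta_2\le1/3$. The interior component has $\Phi$-mass $p_0$. The ray component and the first axis together have $\Phi$-mass $1-p_0$. So $\int f\,dS_*=0$.

Set aside the observations having a rank at most $\log^3n$. For the others, (A.6) shows that the ratio of the ranks equals the ratio of the $U$'s up to a factor $1+o(1)$. In particular, those of the first two types are selected exactly when $r_i^{(1)}\le k$. Let $K$ be the number of observations of the first type with $r_i^{(1)}\le k$. Then on $\Omega_n$,

$$\Big|\int f\,dS_{k,n}\Big|\ge\frac{|K-p_0k|-C\log^3n}{2k}.$$

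Given the first coordinates, and provided the $k$ smallest of them are at most $\delta/4$, the variable $K$ is binomial with parameters $k$ and $p_0$. By the central limit theorem, $|K-p_0k|\ge\sqrt k$ with probability bounded away from zero. Since $k$ exceeds a positive power of $n$, we obtain $EW\ge ck^{-1/2}\ge c\delta$. This proves (b). $\square$
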